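# Unfalsifiable Causal Graphs in Multimodal Representation Learning under Partial Latent Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Multimodal causal representation learning (CRL) draws identifiability from two sources: latent variables shared between modalities, and sparsity of the latent causal graph. We show that the first can cancel the second. Suppose that one of the $J$ scalar latent variables is common to all modalities. Then every smooth, positive, mildly decaying latent density has an observationally equivalent model, with smooth injective mixing, in which the other $J-1$ variables follow *any prescribed* positive continuous density. A star with $J-1$ edges therefore fits every such data distribution exactly. If the true graph is faithful and has more edges, every sparsest fit is entangled. We then locate the boundary of this phenomenon under arbitrary partial sharing. The specific variables of several modalities can always be given an arbitrary causal graph if and only if these modalities overlap pairwise. They can always be given an arbitrary joint density if and only if the modalities have a common variable. For two modalities, we classify all latent DAGs that no data distribution can refute.

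## 1 Introduction

Causal representation learning tries to recover latent variables, and the causal graph among them, from nonlinear measurements. With a single modality and no further restriction this is impossible. The construction of Darmois (1951) turns the data into independent components, so the empty graph explains every distribution (Hyvärinen and Pajunen, 1999).

Multimodal data appear to escape this construction, because each modality has its own mixing function. A variable seen only in a scan cannot be redefined using a variable seen only in a blood test. Shared variables can be isolated as blocks (Yao et al., 2024), and graph sparsity has been proposed to separate the variables within blocks (Sun et al., 2025). Benhamza et al. (2026) combine the two ideas when variables are shared by subsets of modalities. Their estimator reconstructs the data, aligns the shared variables and penalizes the edges of a latent DAG. Their theory also assumes that some modalities do not overlap, and that no edge runs from a specific variable to a shared one.

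This raises a question that comes before identifiability. *Given a sharing pattern, which latent causal graphs can the data refute at all?*

We prove that sharing creates a new source of spurious solutions. Each modality can redefine its own variables by monotone maps that depend on a shared variable. These maps can be coordinated so that the dependence at different values of the shared variable cancels exactly, or adds up to a dependence of our choice. The shared variable is left unchanged, so reconstruction and alignment remain perfect.

The effect is large. Take two disjoint modalities with ten latent variables each. Some data distributions then require 145 edges in every exact fit. If just one of the twenty variables is shared, 19 edges always suffice.

Under partial sharing there may be no variable that all modalities can use. Our main technical result is that pairwise sharing is enough, even when the shared variables are dependent. A matching converse shows that pairwise sharing is also necessary.

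## 2 Related Work

**Multimodal identifiable CRL.** Existing guarantees fall into two groups.

(a) **Disjoint latent sets.** Morioka and Hyvärinen (2024) identify individual variables when the groups interact through pairwise potentials. Sun et al. (2025) minimize the number of cross-modal causal edges, under a condition stating that mixing creates edges.

(b) **Shared latent variables.** Shared blocks are identified by von Kügelgen et al. (2021), Lyu et al. (2022), Daunhawer et al. (2023) and Yao et al. (2024). The closest work is Benhamza et al. (2026), whose model we adopt. We keep their regularity conditions A1 and A2, and ask what remains without the orientation and independence condition A3 and the sparsity conditions B1–B3. Our spurious models place shared variables downstream, so they are not counterexamples to a theorem that assumes A3. They show how much such an assumption has to exclude.

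**Non-identifiability.** The constructions of Hyvärinen and Pajunen (1999) and Locatello et al. (2019) mix all coordinates together, which is not allowed here. Applying them within each modality, conditionally on the shared variables, preserves the conditional dependence between modalities. To our knowledge, no earlier construction removes the dependence between specific variables exactly, for general densities and with smooth maps.

**Shared randomness.** Laws generated by parties who share random sources in subsets are studied as correlation scenarios (Fritz, 2012). We borrow the use of the inequality of Finner (1992) in that setting from Renou et al. (2019). Extracting randomness from an atomless observation is the purification idea of Dvoretzky et al. (1951). Correcting errors by successive fast oscillations goes back to Nash (1954). Here the sources are dependent, each party must apply a diffeomorphism, and the output law must be exact.

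## 3 Model Definition

Let $z=(z_v)_{v\in V}$ take values in $\mathbb R^J$, with $V=\{1,\dots,J\}$. A *sharing pattern* is a family of nonempty sets $\mathcal A_1,\dots,\mathcal A_M$ with union $V$, where $M\ge2$. A variable is *specific* if it lies in exactly one set, and *shared* otherwise.

**Generating process.** With independent noises $\epsilon_v$,
$$z_v=g_v(z_{\mathrm{Pa}(v)},\epsilon_v),\qquad x^{(m)}=f_m(z_{\mathcal A_m}).$$

A *model* satisfies the first two conditions below. A *ground truth* satisfies all three.

- **M1 (Positivity).** The density $p$ of $z$ is smooth and positive.
- **M2 (Embedding).** Each $f_m$ is smooth, injective and proper, and its Jacobian has full column rank.
- **M3 (Decay).** For some $\delta>0$, the density $p$ and each of its partial derivatives are $O((1+|z|)^{-J-\delta})$.

A density is *Markov* to a DAG if it factorizes, almost everywhere, into conditional densities of each variable given its parents. Conditional quantile functions then supply the $g_v$. It is *faithful* if all its conditional independences follow from d-separation.

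An *exact fit* is a model with the same sharing pattern and the same law of $x$ as the ground truth. Its latent vector has the form $\hat z=h(z)$ for a diffeomorphism $h$ (Lemma A.1). The fit is *component-wise* if $h$ permutes the coordinates and transforms each one separately. Otherwise it is *entangled*.

**Example 1: three sharing patterns.** Three modalities have specific variables $s_1,s_2,s_3$.

- In the *hub*, one further variable belongs to all three modalities.
- In the *triangle*, each pair of modalities shares its own variable.
- In the *path*, only the pairs $\{1,2\}$ and $\{2,3\}$ do.

## 4 Identifiability Theory

**Notations.** We write $\Psi$ for the standard normal distribution function, $\|\cdot\|$ for the supremum norm, and $q_C$ for the marginal of a density $q$ on the coordinates in $C$.

### 4.1 Overview of the contributions

All our criteria depend on the sharing pattern alone.

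**Definition 4.1 (Cover).** A variable $u$ *covers* $v$ if every modality containing $v$ also contains $u$.

**Definition 4.2 (Overlap graph).** For nonempty $I\subseteq V$, the graph $\Gamma(I)$ has vertex set $I$. Two vertices are adjacent if some variable outside $I$ covers both.

**Example 2 (Example 1, continued).** Specific variables of different modalities are covered by the same variable exactly when their modalities overlap. For $I=\{s_1,s_2,s_3\}$, the graph $\Gamma(I)$ is complete in the hub and in the triangle, but not in the path.

**Theoretical contributions.** Theorems 4.1 and 4.2 construct spurious exact fits. Theorem 4.3 shows that their hypotheses are sharp. Theorem 4.4 classifies the unfalsifiable DAGs for a class of patterns that includes all those with two modalities.

**Sketch of the proofs.** We define the new variables on growing compact ranges of the shared variables. Each new range corrects the error left by the earlier ones. The maps are eventually unchanged on every compact set, so the limit is smooth, and the errors tend to zero, so the limit is exact. The converses use densities that are proportional to a product density outside a compact set.

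### 4.2 One shared variable

**Theorem 4.1 (Any law).** *Let $u\notin I$ cover every member of $I$. For every ground truth and every positive continuous probability density $q$ on $\mathbb R^I$, there is an exact fit with*
$$\hat z_v=h_v(z_v,z_u)\quad(v\in I),\qquad \hat z_w=z_w\quad(w\notin I),\qquad \hat z_I\sim q,$$
*where each $h_v$ is increasing in $z_v$.*

**Intuition.** For fixed $z_u$, monotone maps can concentrate almost all of the conditional law of $z_I$ near any chosen point. As $z_u$ varies, these lumps of mass are laid down until they add up to $q$.

**Discussion on the assumptions.** The proof is in Appendix A.2. Nothing is assumed about the true graph. In particular, $z_u$ may be independent of all other variables, so a shared nuisance variable suffices. If $u$ belongs to every modality, we can take $I=V\setminus\{u\}$. The data then place no constraint on the density of these $J-1$ variables.

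### 4.3 Partial sharing

**Theorem 4.2 (Pairwise sharing suffices).** *Let $|I|=n\ge2$. Let $q$ be a continuous probability density on $[0,1]^I$ with $\|q-1\|\le(8n^2)^{-n}$. For every ground truth there is an exact fit, leaving the variables outside $I$ unchanged, in which*
$$(\Psi(\hat z_v))_{v\in C}\sim q_C$$
*simultaneously for all cliques $C$ of $\Gamma(I)$ with $|C|\ge2$.*

Take $q=1$ and let $I$ be the set of specific variables. A single exact fit then makes the specific variables of every pairwise overlapping family of two or more modalities independent standard normal. This applies to any pattern. An example is a ring of six modalities, which satisfies the non-overlap condition B1 of Benhamza et al. (2026).

**Intuition.** Each adjacent pair extracts random tokens from a variable that both can see. Occasionally one member finds that its neighbours are likely to output the tokens they share with it. It then knows their outputs and can bias its own to cancel a joint dependence.

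**Theorem 4.3 (Sharp boundary).** *Assume that no member of $I$ covers all members of $I$.*

*(a) The following are equivalent.*

1. *$\Gamma(I)$ is complete.*
2. *For every ground truth and every DAG $D$ on $I$, some exact fit makes $\hat z_I$ Markov and faithful to $D$.*
3. *For every ground truth, some exact fit makes the coordinates of $\hat z_I$ independent.*

*If $\Gamma(I)$ is not complete, independence is unattainable for a set of ground-truth densities that is dense in total variation.*

*(b) Every positive continuous density of $\hat z_I$ is attainable, for every ground truth, if and only if a single variable outside $I$ covers all of $I$.*

**Discussion on the assumptions.** The proofs are in Appendices A.3–A.5. The hypothesis of Theorem 4.3 holds whenever $I$ consists of specific variables from at least two modalities. In statement 2, the other variables can be placed downstream of $I$, so $D$ is an unconfounded part of the fitted causal graph. In Example 1, the hub allows any law, the triangle allows any graph but not any law, and the path does not always allow independence.

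### 4.4 Unfalsifiable graphs

Call a DAG $G$ on $V$ *unfalsifiable* if every ground truth has an exact fit that is Markov to $G$. To obtain the *core* of $G$, repeatedly delete a vertex that has all other remaining vertices as parents, until there is no such vertex.

**Theorem 4.4 (Classification).** *Assume that every shared variable belongs to all modalities, which is automatic when $M=2$. A DAG is unfalsifiable if and only if its core omits a shared variable or lies within one modality. Moreover, there is a set of ground-truth densities, dense in total variation, each of which refutes all other DAGs.*

The proof is in Appendix A.6. The second alternative is the classical Darmois construction, and the first is Theorem 4.1. For these patterns there is no third way for a graph to fit all data.

## 5 Consequences for the Learning Framework

Condition B3 of Benhamza et al. (2026) counts only edges between non-overlapping modalities. That count does not change when a specific variable is added to a childless specific variable of the same modality. Their training loss uses the $\ell_1$ norm of the whole adjacency matrix, a surrogate for the total number of edges. We therefore call an exact fit *sparsest* if it is Markov to a DAG with the smallest possible total number of edges.

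**Corollary 5.1 (Sparsity selects entangled variables).** *Let the ground truth be Markov and faithful to $G$. Let $u\notin I$ cover all of $I$, and suppose that no edge enters $I\cup\{u\}$ from outside. Let $k$ be the number of outside vertices with a parent in $I$. If $I\cup\{u\}$ spans more than $|I|+k$ edges, then every sparsest exact fit is entangled.*

*In particular, this holds if some variable belongs to all modalities and $G$ has at least $J$ edges.*

The conclusion holds for all such mechanisms, so no variability assumption on them can prevent it.

**Corollary 5.2 (Worst-case number of edges).** *In the setting of Theorem 4.4, let $a=\max_m|\mathcal A_m|<J$. The largest number of edges of a sparsest exact fit, over all ground truths, is*
$$J-1\quad\text{if a shared variable exists},\qquad \binom J2-\binom a2\quad\text{otherwise}.$$

Both corollaries are proved in Appendix A.7.

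## 6 Conclusion

Sharing makes blocks of latent variables identifiable, but it also lets modalities coordinate to fabricate causal graphs. For specific variables, this is always possible exactly when their modalities overlap pairwise. In the situations of Corollary 5.1, reconstruction, alignment and edge counting select entangled variables. The orientation of edges at shared variables, or some other restriction, has to come from outside the data.

Our constructions use the unbounded range of the shared variables and do not control the derivatives or tails of the fitted model. They do not rule out methods that bound these. Nor do they defeat penalties on the Markov network (Zhang et al., 2024), since our star has a complete moral graph. Extending Theorem 4.4 to all sharing patterns remains open.

## Appendix A: Proofs

### A.1 Exact fits and normalization

**Lemma A.1.** *Exact fits correspond to diffeomorphisms $h$ of $\mathbb R^J$ such that, for each $m$, $h(z)_{\mathcal A_m}=h^{(m)}(z_{\mathcal A_m})$ for a diffeomorphism $h^{(m)}$. The $v$-th components of $h$ and of $h^{-1}$ depend only on coordinates that cover $v$.*

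*Proof.* By M2, each $f_m$ and the joint mixing map $f$ are closed embeddings. By M1, their images are the supports of $x^{(m)}$ and $x$. For an exact fit, $h=\hat f^{-1}\circ f$ and $h^{(m)}=\hat f_m^{-1}\circ f_m$ are therefore diffeomorphisms with the stated relation, and $h$ sends $p$ to $\hat p$. Conversely, given $h$, take the law of $h(z)$ and $\hat f_m=f_m\circ(h^{(m)})^{-1}$.

If $w$ does not cover $v$, some $\mathcal A_m$ contains $v$ but not $w$. This gives the last claim. ∎

Let $\Phi$ be the distribution function with density proportional to $(1+t^2)^{-1/2-\delta/(4J)}$. By M3,
$$\frac{p(z)}{\prod_v\Phi'(z_v)}\le \mathrm{const}\cdot\prod_v(1+z_v^2)^{-\delta/(4J)}.$$
Hence the density of $(\Phi(z_v))_v$ extends continuously to the closed unit cube and is positive inside it. The same holds for all its marginals.

### A.2 Proof of Theorem 4.1

Let $n=|I|$, $s=(\Phi(z_v))_{v\in I}$ and $c=\Phi(z_u)$. Their joint density $P(s,c)$ is continuous and bounded by some $K$.

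Choose a smooth, positive, integrable $\rho_0\le1$ on $\mathbb R$ with $\rho_0(t)\le\min\{q(y):\max_i|y_i|\le|t|\}$. Considering the largest coordinate shows that $\rho_0^{\otimes n}\le q$. Normalize $\rho_0$ to a probability density $\rho$. Let $\mathcal R$ be the convex set of smooth positive probability densities bounded by a multiple of $\rho$.

For $\sigma=(\sigma_1,\dots,\sigma_n)\in\mathcal R^n$, let $F_{\sigma_i}$ be the distribution functions and write $\otimes\sigma(y)=\prod_i\sigma_i(y_i)$. The map $y_i=F_{\sigma_i}^{-1}(s_i)$ sends $P(\cdot,c)$ to
$$P_\sigma(y,c)=P\big((F_{\sigma_i}(y_i))_i,c\big)\,{\otimes\sigma}(y)\le K\,{\otimes\sigma}(y).\tag{1}$$

**Claim.** *Let $r$ be continuous, integrable and bounded below by a positive multiple of $\rho^{\otimes n}$. Then there are finitely many $\sigma^l\in\mathcal R^n$ and $w_l>0$ with $\sum_l w_l\,{\otimes\sigma^l}\le r$ and $\sum_lw_l=\frac12\int r$.*

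Take a fine lower Riemann sum for $\frac34r$ on a large cube, and shrink the indicators of intervals to smooth bumps. After rescaling, this gives tuples $\tau^l$ of compactly supported densities with $\sum_l w_l\,{\otimes\tau^l}\le\frac34r$ and the required total weight. Put $\sigma_i^l=(1-\eta)\tau_i^l+\eta\rho$. Each $\tau^l_i/\rho$ is bounded, so the sum grows by at most $O(\eta)\rho^{\otimes n}$. This is below $r/4$ for small $\eta$, which proves the claim.

Let $\mu(t)=\Pr(c>t)$, and set
$$t_0=\tfrac12,\qquad t_{k+1}=t_k+\frac{\mu(t_k)}{8K}.$$
Since $0<\mu(t)\le K(1-t)$ for $t<1$, we have $t_k<1$ and $t_k\uparrow1$.

We construct a smooth family $\sigma(c)\in\mathcal R^n$ on $[t_0,t_k]$ by induction. It starts at $(\rho,\dots,\rho)$ and is constant near each $t_k$. We maintain
$$r_k:=\mu(t_0)q-\int_{t_0}^{t_k}P_{\sigma(c)}(\cdot,c)\,dc\ \ge\ 2^{-k}\mu(t_0)q.$$

The function $r_k$ is continuous and has integral $\mu(t_k)$, so the claim applies to it. Split $[t_k,t_{k+1}]$ into intervals of lengths $w_l/(4K)$, and use $\sigma^l$ on the $l$-th one. By (1), the total contribution is at most $r_k/4$.

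On a short initial piece of each interval, pass from the preceding tuple to $\sigma^l$ by a smooth convex combination. Only finitely many elements of $\mathcal R$ are involved. Transitions of total length $\ell$ therefore contribute $O(\ell)\rho^{\otimes n}$, which is below $r_k/4$ for small $\ell$. Hence $r_{k+1}\ge r_k/2$.

The $r_k$ are nonnegative and their integrals tend to zero. Thus
$$\int_{1/2}^1P_{\sigma(c)}(\cdot,c)\,dc=\Pr(c>\tfrac12)\,q\quad\text{a.e.}$$
Repeat the construction on $(0,\frac12]$. The two families join smoothly. Then $h_v=F_{\sigma_v(c)}^{-1}(s_v)$ is smooth, it is an increasing diffeomorphism of $\mathbb R$ in $z_v$, and $\hat z_I\sim q$. Since $u$ covers $I$, Lemma A.1 gives an exact fit. ∎

### A.3 Proof of Theorem 4.2

We may discard the isolated vertices of $\Gamma(I)$, since the hypothesis on $q$ passes to marginals. Write $I=\{1,\dots,n\}$ and call its elements *parties*. For each edge $ij$, fix $u(ij)\notin I$ covering both ends. The same variable may serve several edges. Put
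$$H_i=\{u(ij):j\text{ adjacent to }i\},\qquad H=\bigcup_iH_i.$$
Let $P(s,c)$ be the density of $s=(\Phi(z_i))_{i\in I}$ and $c=(\Phi(z_u))_{u\in H}$. Party $i$ must turn $s_i$ into an output $y_i\in(0,1)$ using only $c_{H_i}$.

Let $X=C([0,1]^n)$. For $D\subseteq I$, let $E_D:X\to X$ integrate out the coordinates in $D$. These are commuting contractions. Write $F\equiv F'$ if $F$ and $F'$ have the same marginal on every clique.

**Channels.** Let $\mathcal D$ be the convex set of smooth increasing diffeomorphisms of $[0,1]$. For $\varphi\in\mathcal D$ and a continuous probability density $\kappa$, define operators on $C[0,1]$ by
$$A_\varphi F=(F\circ\varphi)\,\varphi',\qquad R_\kappa F=\kappa\int F.$$
The first describes the output $y_i=\varphi^{-1}(s_i)$. The second describes discarding $s_i$ and drawing $y_i$ from $\kappa$.

A *strategy* gives party $i$ a channel $A_i$ that depends on $c_{H_i}$, and possibly on finite-valued random seeds independent of $(s,c)$. Its *output* is the density of $y$:
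$$\mathbb E_{\text{seeds}}\int\Big(\bigotimes_iA_i\Big)P(\cdot,c)\,dc\ \in X.\tag{2}$$

**States.** Let $B\subset(0,1)$ be a compact interval or empty. A *state on $B$* consists of smooth families $\varphi_i(\cdot\,;c_{H_i})\in\mathcal D$, indexed by $(0,1)^{H_i}$. Party $i$ uses $A_{\varphi_i}$ if $c_{H_i}\in B^{H_i}$, and uses $R_1$ otherwise. An *extension* to $B'\supset B$ is a state on $B'$ whose families agree with the given ones on the sets $B^{H_i}$.

A state with output $Q$ has *type* $(\alpha,\varepsilon)$ if there are continuous functions $\lambda,w,e$ such that
$$Q+d\equiv q,\qquad d(y)=w(y)\sum_i\lambda(y_i)+e(y),$$
$$\alpha\le w\le1/\alpha,\qquad\lambda\ge0,\qquad\int\lambda\le\varepsilon,\qquad\|e\|\le\varepsilon.$$
The first term of $d$ allows mass to be missing from thin layers at the boundary of the cube.

For $0<\alpha\le1$, define
$$\nu=\Pr(c_u\notin B\text{ for all }u\in H)>0,\qquad\beta=\frac{\alpha^2}{8n^2},\qquad\varepsilon(B,\alpha)=\alpha\nu\beta^n.$$

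**Lemma A.2 (Extension).** *Suppose a state on $B$ has type $(\alpha,\varepsilon(B,\alpha))$. For every sufficiently large compact interval $B'\subset(0,1)$, there is $\alpha'\in(0,1]$ such that, for every $\varepsilon'>0$, the state has an extension to $B'$ of type $(\alpha',\varepsilon')$.*

*Proof.* Put $\varepsilon=\varepsilon(B,\alpha)$ and $\theta=\alpha^2/4$. Take $B'$ containing $B$ in its interior, with $\Pr(c\notin B'^H)\le\theta\nu/2$. Given $c$, call party $i$ *old* if $c_{H_i}\in B^{H_i}$, and *new* if $c_{H_i}\in B'^{H_i}\setminus B^{H_i}$. We change only the channels of new parties.

**Step 1: leaders and followers.** Give each edge $ij$ an independent label equal to $i$, $j$ or $0$, with probabilities $\beta$, $\beta$ and $1-2\beta$.

- Party $j$ *calls* its neighbour $i$ if the label of $ij$ is $j$ and $c_{u(ij)}\notin B$.
- A new party *leads* if it calls all its neighbours.
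- A new party *follows* $j$ if $j$ is the only party calling it.

Each party can determine its role from $c_{H_i}$ and the labels of its own edges. Leaders are pairwise non-adjacent, a leader follows nobody, and no neighbour of a leader is old.

Let $\pi_{j,D}$ be the probability that $j$ leads and that $D$ is the set of its neighbours who do not follow it. Set
$$\pi_j=\sum_D\pi_{j,D},\qquad T_j=\sum_D\pi_{j,D}E_D.$$
Let $\nu_j=\Pr(c_u\notin B\text{ for all }u\in H_j)\ge\nu$. Then $\pi_j\le\nu_j\beta^{\deg j}$.

Suppose that $c\in B'^H$, that $j$ calls all its neighbours, and that all other labels are $0$. Then $j$ leads and all its neighbours follow it. Therefore
$$\pi_{j,\emptyset}\ge(1-\theta/2)\,\nu_j\beta^{\deg j}(1-n^2\beta)\ge(1-\theta)\,\nu_j\beta^{\deg j}.$$
It follows that $\|T_j/\pi_j-\mathrm{Id}\|\le2\theta\le\frac12$. By the Neumann series, $T_j$ is invertible, and
$$\|\pi_jT_j^{-1}-\mathrm{Id}\|\le4\theta=\alpha^2,\qquad\pi_j\ge\tfrac34\nu\beta^{n-1}.\tag{3}$$

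**Step 2: dividing the error among the leaders.** Write $\lambda_j=\lambda(y_j)$, and define
$$\bar e=e+\sum_jE_j(\lambda_jw),\qquad d_j=(\mathrm{Id}-E_j)\big(\lambda_jw+E_{\{j+1,\dots,n\}}\bar e\big).$$
Both $Q$ and $q$ have mass one, so $\int\bar e=\int d=0$. Telescoping then gives $\sum_jd_j=d$. Also $E_jd_j=0$ and $\|\bar e\|\le(n+1)\varepsilon/\alpha$, so
$$\|d_j-\lambda_jw\|\le(2n+3)\varepsilon/\alpha.$$

Let $O_j$ be the set of parties other than $j$ and its neighbours, and put
$$\xi_j=T_j^{-1}E_{O_j}d_j.$$
This function depends only on the coordinates of $j$ and its neighbours, and $E_j\xi_j=0$. The operators $T_j^{-1}$ and $E_{O_j}$ commute with multiplication by $\lambda_j$. By (3),
$$\pi_j\xi_j\ \ge\ \lambda_j\Big(\alpha-\frac{\alpha^2}{\alpha}\Big)-\frac{(4n+6)\varepsilon}{\alpha}\ =\ -(4n+6)\nu\beta^n\ \ge\ -\pi_j,$$
where we used $(4n+6)\beta\le\frac34$. Thus $1+\xi_j$ is a probability density in $y_j$, for every value of its other arguments.

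A clique that contains $j$ avoids $O_j$. On a clique that omits $j$, both $d_j$ and $E_{O_j}d_j$ have marginal zero. Hence
$$\sum_jT_j\xi_j\equiv d.\tag{4}$$

**Step 3: a randomized correction.** Let $\psi_t$, for $t\in\{0,1/L,\dots,1\}$, be the piecewise linear hat functions on $[0,1]$. They sum to one. Give each edge an independent *token* $t_{ij}$, equal to $t$ with probability $\int\psi_t$. New parties act as follows.

- A follower $i$ of $j$ draws $y_i$ from $\psi_{t_{ij}}/\int\psi_{t_{ij}}$.
- A leader $j$ draws $y_j$ from $1+\xi_j$, with the argument of each neighbour $i$ set to $t_{ij}$.
- Every other new party uses $R_1$.

Call the output $Q^*$. Let $\Pi_j$ denote piecewise multilinear interpolation, on the token grid, in the coordinates of the neighbours of $j$. Let $F_c$ be the integrand of (2) for the given state. It depends only on the outputs of old parties.

Fix $c$ and the labels, and average over the tokens. A token used only by a follower produces a uniform output. The integrand of the new strategy is therefore
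$$F_c\prod_{j\text{ leads}}\big(1+E_{D_j}\Pi_j\xi_j\big),\tag{5}$$
where $D_j$ is the set of neighbours of $j$ who do not follow it. The factors in (5) depend on disjoint sets of coordinates.

Marginalize (5) to a clique $C$. The factor of a leader outside $C$ integrates to one. At most one leader lies in $C$. If one does, then $C$ contains no old party, and $F_c$ integrates to the density of $c$. Terms $T_j\Pi_j\xi_j$ with $j\notin C$ have marginal zero on $C$. Averaging over $c$ and the labels thus gives
$$Q^*\equiv Q+\sum_jT_j\Pi_j\xi_j.$$
By (4), $Q^*+e^*\equiv q$, where $e^*=\sum_jT_j(\xi_j-\Pi_j\xi_j)$ tends to zero uniformly as $L\to\infty$.

Write $Q^*=\sum_{S\subseteq I}Q_S^*$, where $Q_S^*\ge0$ is the contribution of those $c$ for which the set of new parties is $S$. Formula (5) gives
$$Q^*\le K^*:=\|Q\|\prod_j(1+\|\xi_j\|).$$
The event that $c\in(B'\setminus B)^H$ and all labels are $0$ has some probability $k^*>0$. On it, all parties are new and their outputs are independent and uniform, so $Q_I^*\ge k^*$.

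Neither constant depends on $L$. Set $\alpha'=\min(k^*/n,\,1/K^*)$. Given $\varepsilon'$, now fix $L$ with $\|e^*\|\le\varepsilon'/3$.

**Step 4: removing the boundary.** New parties use channels $R_\kappa$ with $\kappa$ in a finite list. For an integer $r\ge2$, let $\tilde\lambda(t)=t^r+(1-t)^r$, which lies in $(0,1]$. Replace each such $\kappa$ by the normalization of $(1-\tilde\lambda)\kappa$, which vanishes at $0$ and $1$. Call the output $Q^{**}$.

As $r\to\infty$, the normalizing constants tend to one. Therefore, uniformly,
$$Q^*-Q^{**}=\tilde w\sum_i\tilde\lambda(y_i)+o(1),\qquad \tilde w=\sum_SQ_S^*\,\frac{1-\prod_{i\in S}(1-\tilde\lambda(y_i))}{\sum_i\tilde\lambda(y_i)}.$$
Each fraction lies in $[0,1]$, and the one with $S=I$ is at least $1/n$. Hence $\alpha'\le\tilde w\le1/\alpha'$. Fix $r$ so that $\int\tilde\lambda\le\varepsilon'$ and the $o(1)$ term has norm at most $\varepsilon'/3$.

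It remains to find an extension whose output $Q'$ satisfies $\|Q'-Q^{**}\|\le\varepsilon'/3$. The function $Q^*+e^*-Q'$ then shows that this extension has type $(\alpha',\varepsilon')$. We obtain it by three successive approximations, each as accurate as we wish.

**Step 5: random diffeomorphisms.** Let $\kappa(0)=\kappa(1)=0$. We show that $R_\kappa$ is the strong limit of a bounded sequence of finite convex combinations of channels $A_\varphi$. The space $C[0,1]$ is separable, and a positive operator $A$ on it has norm $\|A1\|$. It therefore suffices to approximate $R_\kappa$ on finitely many test functions. We may assume that $\kappa$ has compact support in $(0,1)$.

Let $\zeta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\varphi_t(y)=\zeta((y-t)/\tau)$. For small $\tau$ and $t\in\operatorname{supp}\kappa$, this map fixes $0$ and $1$. As $\tau\to0$, uniformly in $y$,
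$$\int\kappa(t)(A_{\varphi_t}F)(y)\,dt=\int_0^1\kappa(y-\tau a)F(\zeta(a))\zeta'(a)\,da\ \longrightarrow\ \kappa(y)\int F.$$
Replace $\varphi_t$ by $(1-\eta)\varphi_t+\eta\,\mathrm{id}\in\mathcal D$ with $\eta$ small, and replace the integral over $t$ by a finite convex combination. This gives the required approximation.

Each new party now draws a diffeomorphism from such a combination, using an independent private seed. Bounded strong convergence passes to tensor products, because sums of product functions are dense in $X$. By dominated convergence in (2), the output can be made arbitrarily close to $Q^{**}$.

**Step 6: removing the seeds.** Attach the label and token of edge $ij$ to $u(ij)$, and the private seed of party $i$ to some element of $H_i$. Let $\omega_u$ collect the seeds attached to $u$. The $\omega_u$ are independent and finite-valued, and party $i$ uses only $\omega_{H_i}$.

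Choose a step function $\vartheta_u$ of period one that takes each value of $\omega_u$ on a fraction of the period equal to its probability. Replace $\omega_u$ by $\vartheta_u(Nc_u)$. In any fixed box, the proportion of points $c$ that produce a given seed vector $\omega$ tends to $\Pr(\omega)$ as $N\to\infty$.

For fixed $\omega$, the integrand of (2) is a bounded, piecewise continuous, $X$-valued function of $c$. It is therefore an $L^1$ limit of step functions. It follows that, as $N\to\infty$, the outputs converge in $X$ to the output of Step 5.

**Step 7: smoothing.** On $B'^{H_i}\setminus B^{H_i}$, party $i$ now uses a fixed $\varphi^l\in\mathcal D$ on each of finitely many boxes. Choose smooth cutoffs $0\le\chi_l\le1$, compactly supported in the interiors of these boxes and equal to one outside thin collars. Define
$$\varphi_i^{\mathrm{new}}=\Big(1-\sum_l\chi_l\Big)\varphi_i+\sum_l\chi_l\varphi^l.$$
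This is a smooth family in $\mathcal D$, and it agrees with $\varphi_i$ on $B^{H_i}$. On $B'^{H_i}$, its $y$-derivatives are bounded independently of the cutoffs. The change in (2) thus tends to zero uniformly as the collars shrink. This is the required extension. ∎

**End of the proof of Theorem 4.2.** The state on $B_0=\emptyset$ has output $1$. Taking $\lambda=0$, $w=1$ and $e=q-1$ shows that it has type $(1,(8n^2)^{-n})=(1,\varepsilon(\emptyset,1))$.

Apply Lemma A.2 repeatedly with $\varepsilon'=\varepsilon(B',\alpha')$. This gives successive extensions on intervals $B_k\uparrow(0,1)$, of types $(\alpha_k,\varepsilon_k)$ with $\varepsilon_k=\varepsilon(B_k,\alpha_k)$. The clique marginals of their outputs $Q_k$ differ from those of $q$, in $L^1$, by at most
$$(n+1)\varepsilon_k/\alpha_k\le(n+1)\Pr(c\notin B_k^H)\longrightarrow0.$$

The families are eventually unchanged on each compact set, so they converge to smooth families $\varphi_i(\cdot\,;c_{H_i})\in\mathcal D$. Put $y_i=\varphi_i^{-1}(s_i;c_{H_i})$. The law of $y$ is within $\Pr(c\notin B_k^H)$ of $Q_k$ in total variation. Its clique marginals are therefore exactly those of $q$.

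Finally, set $\hat z_i=\Psi^{-1}(y_i)$ and leave the other variables unchanged. Every element of $H_i$ covers $i$, so Lemma A.1 gives an exact fit. ∎

### A.4 Densities that refute independences

Let $\gamma$ be the standard normal density on $\mathbb R^J$. Consider
$$p^*=(1-\eta)\gamma+\eta b,\qquad0<\eta<1,\tag{6}$$
where $b$ is a smooth, compactly supported probability density. These densities satisfy M1 and M3. Taking $\eta$ near one shows that they are dense in total variation.

Say that a law on $\mathbb R^W$ *splits* if some two coordinates are conditionally independent given all the others.

**Lemma A.3.** *Let $h$ be a diffeomorphism of $\mathbb R^J$, and let $W\subseteq V$ with $|W|\ge2$. The laws of $h(z)_W$ under $\gamma$ and under $p^*$ cannot both split.*

*Proof.* For $y^0,y^1\in\mathbb R^W$ and $e\in\{0,1\}^W$, let $y^e=(y_v^{e_v})_v$. For an almost everywhere positive density $F$, put
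$$\Delta F(y^0,y^1)=\sum_e(-1)^{|e|}\log F(y^e).$$
If $F$ splits, it is almost everywhere a product of two factors, each of which omits a coordinate. Then $\Delta F=0$ almost everywhere.

Let $a$ and $r$ be the densities of $h(z)_W$ under $\gamma$ and under $b$. The density under $p^*$ is $F=(1-\eta)a+\eta r$, where $a>0$ and $r$ has compact support. Consider the pairs for which $r(y^0)>0$ and every coordinate of $y^1$ exceeds the radius of that support. They form a set of positive measure. On it, $F=(1-\eta)a$ at every $y^e$ except $y^0$, where $F$ is strictly larger. Hence $\Delta F>\Delta a$ almost everywhere on this set. ∎

### A.5 Proof of Theorem 4.3

**(a), 1 ⇒ 2.** By Theorem 4.2, it suffices to find a continuous density on the cube, arbitrarily close to $1$, that is Markov and faithful to $D$.

For binary variables on a fixed DAG, the conditional probability tables that give unfaithful laws have Lebesgue measure zero (Meek, 1995). Choose faithful tables $P_v$ with all entries close to $\frac12$. For $0\le\chi\le1$ with $\int_0^1\chi=\frac12$, put $\chi_1=\chi$ and $\chi_0=1-\chi$, and define
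$$q(y)=\prod_{v\in I}\ \sum_{b_v,\,b_{\mathrm{Pa}(v)}}2P_v(b_v\mid b_{\mathrm{Pa}(v)})\,\chi_{b_v}(y_v)\prod_{w\in\mathrm{Pa}(v)}\chi_{b_w}(y_w).$$
Each factor is a conditional density uniformly close to one. So $q$ is Markov to $D$ and satisfies the required bound.

If $\chi$ is the indicator of $[\frac12,1]$, then $q$ has exactly the conditional independences of the binary law. A conditional independence is an identity $q_{ABC}\,q_C=q_{AC}\,q_{BC}$, and such identities survive bounded $L^1$ limits. There are finitely many of them. Hence $q$ remains faithful for smooth $\chi$ sufficiently close to that indicator in $L^1$.

**(a), 2 ⇒ 3.** Take $D$ without edges.

**(a), 3 ⇒ 1, and the density statement.** Suppose $\Gamma(I)$ is not complete. We first find a non-adjacent pair in which neither variable covers the other.

Take any non-adjacent pair. If one member $v_0$ covers the other, then all covers of $v_0$ lie in $I$. Among them choose $v$ whose set of modalities is maximal under inclusion. By hypothesis, $v$ fails to cover some $w\in I$. By maximality, $w$ does not cover $v$. All covers of $v$ lie in $I$, so $v$ and $w$ are non-adjacent.

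For such a pair $v,w$, let $C$ be the set of common covers. Then $C\subseteq I\setminus\{v,w\}$. Every cover of a member of $C$ lies in $C$. By Lemma A.1, $z_C$ and $\hat z_C$ therefore determine each other in every exact fit.

Under $\gamma$ and given $z_C$, the variables $h_v(z)$ and $h_w(z)$ are functions of disjoint sets of independent coordinates. So the law of $h(z)_{C\cup\{v,w\}}$ splits under $\gamma$. By Lemma A.3, it splits under no density of the form (6). For these ground truths, no exact fit makes $\hat z_I$ independent.

**(b).** Sufficiency is Theorem 4.1. For necessity we use the inequality of Finner (1992). If the coordinates of $z$ are independent and each is an argument of at most $k$ of the nonnegative functions $\phi_v$, then
$$\mathbb E\prod_v\phi_v\le\prod_v(\mathbb E\phi_v^k)^{1/k}.$$

Suppose no outside variable covers all of $I$, and take $p=\gamma$. With $n=|I|$, each variable covers at most $n-1$ members of $I$. By Lemma A.1, any exact fit with standard normal marginals on $I$ satisfies
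$$\Pr(\hat z_v>0\text{ for all }v\in I)\le2^{-n/(n-1)}<\tfrac12.$$
For an equicorrelated normal law, this probability tends to $\frac12$ as the correlation tends to one. Some positive continuous density is therefore unattainable. ∎

### A.6 Proof of Theorem 4.4

Let $W$ be the core of $G$. The conditional densities of the deleted vertices are unrestricted. A density is therefore Markov to $G$ if and only if its marginal on $W$ is Markov to the induced graph $G[W]$.

If $W$ omits a shared variable $u$, Theorem 4.1 makes all variables other than $u$ independent. This fit is Markov to $G$.

Suppose $W\subseteq\mathcal A_m$. Order $\mathcal A_m$ with the shared variables first. Replace each of its variables by $\Psi^{-1}$ of its conditional distribution function given the earlier ones, and leave the other variables unchanged. This is the Darmois construction. By M1 and M3 it is a triangular diffeomorphism, and the ordering ensures that Lemma A.1 applies. It makes $\hat z_W$ independent, so the fit is Markov to $G$.

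In the remaining case, $W$ contains all shared variables, together with specific variables $v,w$ of two different modalities. Let $h$ be as in Lemma A.1. Under $\gamma$, the specific blocks of $h(z)$ are mutually independent given its shared block. So the law of $h(z)_W$ splits, at the pair $v,w$. By Lemma A.3, it splits under no density of the form (6).

However, a sink of $G[W]$ has a non-parent among the other vertices of $W$, by the definition of the core. Every law Markov to $G[W]$ splits at these two vertices. Thus every density of the form (6) refutes $G$. ∎

### A.7 Proofs of the corollaries

**Corollary 5.1.** Use Theorem 4.1 to make $\hat z_I$ independent. Delete the edges inside $I\cup\{u\}$. Add $v\to u$ for each $v\in I$, and add $u\to w$ for each outside vertex $w$ with a parent in $I$. The new graph is acyclic, since no edge enters $I\cup\{u\}$. The fit is Markov to it, since each $z_v$ with $v\in I$ is a function of $(\hat z_v,\hat z_u)$. By hypothesis, it has fewer edges than $G$.

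A component-wise fit has the conditional independences of the ground truth, up to relabelling. By faithfulness, variables adjacent in $G$ are dependent given every set of other variables. They must then be adjacent in any DAG to which that fit is Markov. So no component-wise fit is sparsest. The last statement is the case $I=V\setminus\{u\}$. ∎

**Corollary 5.2.** By Theorem 4.4, the worst-case number equals the least number of edges of an unfalsifiable DAG. Since $a<J$, the core of such a DAG is not $V$. Some vertex therefore has $J-1$ parents. If a shared variable exists, the star directed into it attains this bound.

If there is no shared variable, the core has at most $a$ vertices. Every pair not contained in the core is adjacent, which gives at least $\binom J2-\binom a2$ edges. Equality is attained by leaving a largest modality without internal edges, placing it first, and giving each later vertex all earlier vertices as parents. ∎
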